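# Proof for the level at which a permuted smooth tensor passes for white noise

Claude

*Autonomous unpublished manuscript*

## 1 Theorem 1 and the proof

The square spectral algorithm of [1] discards as noise the part of the signal with small singular values. We ask how large a permuted smooth signal can be while *every* method mistakes it for noise. We find this level, up to constants, for Gaussian noise, every order $m\ge3$ and every smoothness.

Fix $m\ge3$ and $\alpha,L>0$, and put $r=\lceil\alpha\rceil-1$ and $n=d^m$. Let $\mathcal P(\alpha)$ be the set of tensors

$$\Theta(i_1,\dots,i_m)=f\big(\pi_1(i_1)/d,\dots,\pi_m(i_m)/d\big),$$

where the $\pi_j$ are permutations of $[d]$ and every order-$r$ partial derivative of $f$ satisfies $|\partial f(x)-\partial f(y)|\le L|x-y|_1^{\alpha-r}$ on $[0,1]^m$. The Lipschitz case of [1] is $\alpha=1$. Our lower bounds use only $\pi_1=\dots=\pi_m$.

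We observe $\mathcal Y=\Theta+\sigma\mathcal E$, where $\sigma\in[1,2]$ and $\mathcal E$ has i.i.d. $N(0,1)$ entries. Write $\mathcal R(\Theta)=\|\Theta\|_F^2/n$ and $\mathbb Q_\delta=N(0,(1+\delta^2)\boldsymbol I_n)$. Limits are taken as $d\to\infty$, constants may depend on $(m,\alpha,L)$, and $O_P$ is uniform in $(\Theta,\sigma)$. Define

$$\psi_d=\begin{cases}d^{-2\alpha},&\alpha\le\frac{m-1}4,\\[2pt] \left(\dfrac{\sqrt{d\log d}}{d^m}\right)^{\frac{4\alpha}{m+4\alpha}},&\frac{m-1}4<\alpha<\frac{m(m-1)}2,\\[2pt] d^{1-m}\log d,&\alpha\ge\frac{m(m-1)}2.\end{cases}$$

**Theorem 1** (Level at which the signal passes for noise)**.**

(a) There is $c>0$ such that, for every sequence $0<\delta^2\le c\psi_d$, some random $\Theta\in\mathcal P(\alpha)$, independent of $\mathcal E$, satisfies

$$\mathcal R(\Theta)/\delta^2\to1\ \text{ in probability},\qquad \mathrm{TV}\big(\mathrm{law}(\Theta+\mathcal E),\mathbb Q_\delta\big)\to0.$$

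(b) For every $\gamma>0$ there are a constant $C$ and a test of $\Theta=0$ against $\{\Theta\in\mathcal P(\alpha):\mathcal R(\Theta)\ge C\psi_d\}$ whose error probabilities are at most $\gamma$ for large $d$. The test does not use $\sigma$.

*Proof.* **Part (b).** We scan over a family of subspaces, as in [2]. Take an integer $k\le d/(4r+4)$. Let $V\subset\mathbb R^d$ consist of the vectors whose $i$th entry is a polynomial in $i/d$ of degree at most $r$ on each of $k$ equal subintervals of $(0,1]$. For $\pi=(\pi_1,\dots,\pi_m)$, let $V_\pi$ be the tensor product of the permuted copies of $V$, and let $P_\pi$ project onto it. These spaces share a dimension $p\le((r+1)k)^m\le n/2$. By Taylor's theorem, the true $\pi$ satisfies

$$\|P_\pi^\perp\Theta\|_F^2\lesssim nk^{-2\alpha}.\tag{1}$$

For a fixed projection $P$ of rank $\ell$ and a fixed tensor $\Delta$, the chi-square bound [3, Lemma 1] and the Gaussian tail give

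$$\big|\|P\mathcal E\|_F^2-\ell\big|\le2\sqrt{\ell x}+2x,\qquad|\langle\Delta,\mathcal E\rangle|\le\sqrt{2x}\,\|\Delta\|_F,\tag{2}$$

with probability at least $1-4e^{-x}$. Take $x=(m+1)d\log d$. With probability tending to one, (2) holds for $(P,\Delta)=(\boldsymbol I,\Theta)$ and for all $(d!)^m$ pairs $(P_\pi,P_\pi^\perp\Theta)$.

Choose $k$ to minimize $k^{-2\alpha}+(\sqrt{k^mx}+x)/n$, and call the minimum $\bar\psi_d$. The three cases of $\psi_d$ correspond to

$$k\asymp d,\qquad k\asymp\big(n/\sqrt{d\log d}\big)^{2/(m+4\alpha)},\qquad k\asymp d^{1/m}.$$

These choices give $\bar\psi_d\lesssim\psi_d$ when $\alpha\ne(m-1)/4$, and $\bar\psi_d\lesssim\psi_d\sqrt{\log d}$ when $\alpha=(m-1)/4$.

Put $\hat\sigma^2=\min_\pi\|P_\pi^\perp\mathcal Y\|_F^2/(n-p)$ and $\tilde\sigma^2=\sigma^2\mathcal R(\mathcal E)$. We decompose

$$\|P_\pi^\perp\mathcal Y\|_F^2=\underbrace{\|P_\pi^\perp\Theta\|_F^2+2\sigma\langle P_\pi^\perp\Theta,\mathcal E\rangle}_{\text{signal}}+\underbrace{\sigma^2\|P_\pi^\perp\mathcal E\|_F^2}_{\text{noise}}.$$

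By (2), the signal term lies between $-8x$ and $2\|P_\pi^\perp\Theta\|_F^2+8x$. The noise term differs from $(n-p)\tilde\sigma^2$ by

$$\sigma^2\Big[\tfrac pn\big(\|\mathcal E\|_F^2-n\big)-\big(\|P_\pi\mathcal E\|_F^2-p\big)\Big]=O(\sqrt{px}+x).$$

Together with (1), this gives

$$|\hat\sigma^2-\tilde\sigma^2|\lesssim\bar\psi_d,\qquad\big|\mathcal R(\mathcal Y)-\hat\sigma^2-\mathcal R(\Theta)\big|\le\tfrac12\mathcal R(\Theta)+C\bar\psi_d.\tag{3}$$

Rejecting when $\mathcal R(\mathcal Y)-\hat\sigma^2>C\bar\psi_d$ proves (b) for $\alpha\ne(m-1)/4$. Theorem 2(a) below covers the remaining value.

**Part (a), $\alpha<m(m-1)/2$.** We need a smooth random signal whose entries all have the same variance. Fix a smooth $\phi\ge0$, supported in $[-1,1]$, with $\sum_{a\in\mathbb Z}\phi(x-a)^2=1$. For a real $k\in[1,d]$ and orthonormal vectors $e_a$, set $h=d/k$ and

$$w(x)=\sum_a\phi(kx-a)e_a,\qquad f(x)=\delta\,\big\langle g,\,w(x_1)\otimes\dots\otimes w(x_m)\big\rangle.\tag{4}$$

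At most $d+1$ vectors $e_a$ are used. The entries of $g$ are i.i.d. from the $j$-point Gauss quadrature law $\nu_j$. This law is supported in $[-2\sqrt j,2\sqrt j]$ and shares its first $2j-1$ moments with $N(0,1)$. The constant $j\ge3$ is fixed below. We obtain $\Theta$ by applying one uniform permutation $\pi$ to all modes.

If $\alpha\le(m-1)/4$, take $k=d$. Otherwise take $k=(n/\sqrt{d\log d})^{2/(m+4\alpha)}$. In that case, for some $\kappa>0$ and all large $d$,

$$h\ge d^\kappa,\qquad k^m\ge d^{1+\kappa},\qquad\delta^4\le c^2\,\frac{d\log d}{n\,h^m}.\tag{5}$$

In both cases $\psi_d=k^{-2\alpha}$. The order-$\ell$ derivatives of $f$ are $O(\delta\sqrt j\,k^\ell)$, so its Hölder constant is $O(\delta\sqrt j\,k^\alpha)$. Thus $\Theta\in\mathcal P(\alpha)$ when $c$ is small.

The Gram matrix of the unit vectors $w(i/d)$ is $\boldsymbol I+\boldsymbol B$. Here $0\le B_{ii'}\le1$, and $B_{ii'}=0$ unless $0<|i-i'|<2h$. Given $\pi$, we have $\Theta=\delta\boldsymbol Wg$ with

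$$\boldsymbol J:=\boldsymbol W\boldsymbol W^\top=(\boldsymbol I+\boldsymbol B_\pi)^{\otimes m},\qquad\operatorname{tr}\boldsymbol J=n,\qquad\|\boldsymbol J\|_{\rm sp}\le b:=(5h)^m,$$

where $\boldsymbol B_\pi$ is the permuted matrix. Hence $\mathcal R(\Theta)/\delta^2$ has mean one and variance $O(\|\boldsymbol J\|_F^2/n^2)=O(k^{-m})$.

We next replace $g$ by a Gaussian tensor through moment matching, as in [4]. Put $s^2=\delta^2b$, which is at most a negative power of $d$ in both cases. Given $\pi$, the tensor $\Theta+\mathcal E$ has the law of

$$(\delta/s)\boldsymbol W(sg+\xi)+\xi',\qquad\xi\sim N(0,\boldsymbol I),\quad\xi'\sim N(0,\boldsymbol I-\boldsymbol J/b).$$

Relative to $N(0,1)$, one coordinate of $sg+\xi$ has density $\sum_\ell s^\ell\,\mathbb E[g_1^\ell]H_\ell/\ell!$, where $H_\ell$ are the Hermite polynomials. Replacing $\nu_j$ by $N(0,1)$ changes this density by $O(s^{2j})$ in $L^2$. The total variation cost is therefore $O((d+1)^ms^{2j})$, which tends to zero for a large fixed $j$.

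With Gaussian $g$, the conditional law of $(\Theta+\mathcal E)/\sqrt{1+\delta^2}$ is $N(0,\boldsymbol I+\boldsymbol A)$, where

$$\boldsymbol A=\eta(\boldsymbol J-\boldsymbol I),\qquad\eta=\delta^2/(1+\delta^2).$$

If $k=d$, then $\boldsymbol A=0$ and we are done. Otherwise we use the second moment method [5]. Let primes denote an independent copy. Since $\|\boldsymbol A\|_{\rm sp}\le s^2\to0$, the chi-square divergence from $\mathbb Q_\delta$ satisfies

$$1+\chi^2=\mathbb E\det(\boldsymbol I-\boldsymbol A\boldsymbol A')^{-1/2}\le\mathbb E\exp\Big\{\tfrac12\langle\boldsymbol A,\boldsymbol A'\rangle+\|\boldsymbol A\boldsymbol A'\|_F^2\Big\}.$$

Here we expanded the logarithm and used $|\operatorname{tr}(\boldsymbol X^\ell)|\le\|\boldsymbol X\|_F^2\|\boldsymbol X\|_{\rm sp}^{\ell-2}$ for $\ell\ge2$. With $Z=\langle\boldsymbol B_\pi,\boldsymbol B_{\pi'}\rangle\ge0$,

$$\langle\boldsymbol A,\boldsymbol A'\rangle=\eta^2\big[(d+Z)^m-d^m\big].\tag{6}$$

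Since $(\boldsymbol J-\boldsymbol I)^2\preceq b\boldsymbol J+\boldsymbol I$,

$$\|\boldsymbol A\boldsymbol A'\|_F^2\le\eta^4b^2\big(\langle\boldsymbol J,\boldsymbol J'\rangle+3n\big)=\eta^2b^2\langle\boldsymbol A,\boldsymbol A'\rangle+4\eta^4b^2n.$$

By (5), the last term is $O((d\log d)^2/n)$, which vanishes because $m\ge3$. Combining these bounds with $(1+y)^m-1\le2^m(y+y^m)$ yields

$$1+\chi^2\le(1+o(1))\,\mathbb Ee^{G(Z)},\qquad G(z)=2^mc^2\log d\,\Big[\frac z{h^m}+d\Big(\frac z{dh}\Big)^m\Big].$$

Put $z_0=h^2d^{\kappa/(2m)}$ and $\lambda=\kappa\log d/(4m)$. By (5) and $m\ge3$, we have $G(z_0)\lesssim d^{-\kappa/2}\log d\to0$. For small $c$, we also have $G(z)\le\lambda z/(8h)$ on $[0,4dh]$. Lemma 1 then gives

$$\mathbb E\big[e^{G(Z)}\mathbb 1\{Z>z_0\}\big]\le\exp\Big\{-\tfrac18\lambda hd^{\kappa/(2m)}+4hd^{\kappa/(4m)}(1+\log d)\Big\}\to0.$$

Therefore $\chi^2\to0$.

**Part (a), $\alpha\ge m(m-1)/2$.** Let $k=\lfloor d^{1/(12+2\alpha)}\rfloor$ and $h=\lfloor d/k\rfloor$. Fix a nonzero smooth $\zeta$, supported in $[0,1]$, with $|\zeta|\le1$ and $\zeta(1-x)=-\zeta(x)$. For $a\in[k]$, define

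$$u_a(i)=\zeta\big((i-\tfrac12)/h-a+1\big),\qquad\Theta=\theta\sum_{a\le k}(u_a\circ\pi)^{\otimes m},$$

where $\pi$ is uniform and $\theta$ is chosen so that $\mathcal R(\Theta)=\delta^2$. The $u_a$ live on disjoint blocks of length $h$, and $\|u_a\|^2\asymp h$. The Hölder constant has square $O(\theta^2k^{2\alpha})=O(\delta^2k^{m-1+2\alpha})=o(1)$, so $\Theta\in\mathcal P(\alpha)$.

Put $\lambda=(h\log k)/8$. For small $c$ we have $\theta^2h^m\le Cn\delta^2/k\le\lambda/2$. Let $M_{aa'}=\langle u_a\circ\pi,u_{a'}\circ\pi'\rangle/h\in[-1,1]$ and $T=\|\boldsymbol M\|_F^2$. The divergence from $\mathbb Q_0$ satisfies

$$1+\chi^2=\mathbb Ee^{\langle\Theta,\Theta'\rangle}\le\mathbb E\exp\Big\{\frac\lambda2\sum_{a,a'}|M_{aa'}|^3\Big\}\le\mathbb E\exp\Big\{\frac\lambda2\min(T,T^{3/2})\Big\}.$$

On $\{T\le h^{-3/4}\}$, the exponent is at most $h^{-1/8}\log k\to0$. By Lemma 2, the complement contributes at most $\exp\{Ck^2\log d-\lambda h^{-3/4}/2\}\to0$. Thus $\chi^2\to0$. Finally, Pinsker's inequality gives

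$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_\delta)\le\delta^2\sqrt n,\tag{7}$$

which tends to zero here because $m\ge3$. $\square$

**Lemma 1** (Overlap of permuted bands)**.** The variable $Z$ in (6) satisfies $Z\le4dh$ and, for $\lambda\ge0$,

$$\mathbb Ee^{\lambda Z/(4h)}\le\exp\{4he^\lambda(1+\log d)\}.$$

*Proof.* Write $Z=\sum_{i,i'}B_{ii'}B_{\tau(i)\tau(i')}$ with $\tau$ uniform, and reveal $\tau(1),\tau(2),\dots$ in order. Let $X_i$ count the $i'<i$ with $i-i'<2h$ and $|\tau(i)-\tau(i')|<2h$. Then $Z\le2\sum_iX_i$ and $X_i\le2h$. Given the past, $X_i/(2h)$ has mean at most $4h/(d-i+1)$. By convexity, the conditional mean of $e^{\lambda X_i/(2h)}$ is at most $1+4he^\lambda/(d-i+1)$. Multiplying over $i$ proves the claim. $\square$

**Lemma 2** (Overlap of signed blocks)**.** With $\lambda=(h\log k)/8$, we have $\mathbb Ee^{\lambda\|\boldsymbol M\|_F^2}\le\exp(Ck^2\log d)$.

*Proof.* The permanent inequality of [6] states that, for a uniform permutation $\tau$ and nonnegative numbers $F_{ii'}$,

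$$\mathbb E\prod_iF_{i\tau(i)}\le\prod_i\Big(\frac1d\sum_{i'}F_{ii'}^2\Big)^{1/2}.$$

Fix $\boldsymbol U\in[-1,1]^{k\times k}$ and take $F_{ii'}=\exp\{\frac14\log k\sum_{a,a'}U_{aa'}u_a(i)u_{a'}(i')\}$. The values of each $u_{a'}$ are symmetric about zero, and $\cosh y-1\le y^2e^{|y|}/2$. So, for $i$ in block $a$,

$$\frac1d\sum_{i'}F_{ii'}^2\le1+\frac{\log^2k}{8\sqrt k}\sum_{a'}U_{aa'}^2.$$

Since $\log k\le2\sqrt k$, we obtain $\mathbb E\exp\{2\lambda\langle\boldsymbol U,\boldsymbol M\rangle-\lambda\|\boldsymbol U\|_F^2\}\le1$. Rounding $\boldsymbol M$ to the grid of mesh $1/h$ gives a $\boldsymbol U$ with

$$\|\boldsymbol M\|_F^2\le2\langle\boldsymbol U,\boldsymbol M\rangle-\|\boldsymbol U\|_F^2+k^2/h^2.$$

Summing over the $(2h+1)^{k^2}$ grid points finishes the proof. $\square$

## 2 Theorem 2 and the proof

The scan in Theorem 1 takes exponential time. For an efficient test we use the thinnest unfolding instead of the square one. Define

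$$\omega_d=\max\big\{d^{-2\alpha},\,d^{-\frac{2m\alpha}{4\alpha+1}}\big\}.$$

This equals $\psi_d$ for $\alpha\le(m-1)/4$ and is polynomially larger otherwise.

**Theorem 2** (Level for efficient tests)**.**

(a) Theorem 1(b) holds with $\omega_d$ in place of $\psi_d$, for a test that takes $O(d^{m+1})$ operations and uses none of $\alpha,L,\sigma$.

(b) Let $\alpha>(m-1)/4$, let $d$ be even, and let $D=D_d\ge1$. If $0<\delta^2=o(D^{-2m}\omega_d)$, then some random $\Theta\in\mathcal P(\alpha)$ satisfies $\mathcal R(\Theta)/\delta^2\to1$ in probability and

$$\big|\mathbb EF(\Theta+\mathcal E)-\mathbb E_{\mathbb Q_\delta}F\big|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q_\delta}F},$$

uniformly over polynomials $F$ of degree at most $D$.

Part (b) is a low-degree bound in the sense of [7]. It is evidence that $\omega_d$ has the best polynomial-time exponent, but it is not a lower bound for all algorithms.

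*Proof.* **Part (a).** Let $\boldsymbol Y,\boldsymbol X,\boldsymbol E$ be the $d$-by-$q$ unfoldings of $\mathcal Y,\Theta,\mathcal E$ along the first mode, where $q=d^{m-1}$. Let $\boldsymbol C^\circ=\boldsymbol C-d^{-1}\operatorname{tr}(\boldsymbol C)\boldsymbol I$. We use a form of John's sphericity statistic [8],

$$S=\|(\boldsymbol Y\boldsymbol Y^\top)^\circ\|_F^2-q(d-1)(d+2)\,\mathcal R(\mathcal Y)^2.$$

Put $\Gamma=\|\Theta\|_F^2$ and decompose $(\boldsymbol Y\boldsymbol Y^\top)^\circ=\boldsymbol H+\sigma\boldsymbol K+\sigma^2\boldsymbol N$, where

$$\boldsymbol H=(\boldsymbol X\boldsymbol X^\top)^\circ,\qquad\boldsymbol K=(\boldsymbol X\boldsymbol E^\top+\boldsymbol E\boldsymbol X^\top)^\circ,\qquad\boldsymbol N=(\boldsymbol E\boldsymbol E^\top)^\circ.$$

Direct computation gives $\mathbb E\|\boldsymbol N\|_F^2=q(d-1)(d+2)$. By Cauchy–Schwarz, hypercontractivity and $\mathbb E\|\boldsymbol E\|_{\rm sp}^4\lesssim q^2$, we have $\mathbb E\|\boldsymbol N\boldsymbol E\|_F^2\lesssim n^2$. The gradient of $\|\boldsymbol N\|_F^2$ is $4\boldsymbol N\boldsymbol E$, so the Gaussian Poincaré inequality bounds its variance by $Cn^2$.

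The cross terms satisfy

$$\mathbb E\langle\boldsymbol H,\boldsymbol K\rangle^2\le4\Gamma\|\boldsymbol H\|_F^2,\qquad\mathbb E\langle\boldsymbol H,\boldsymbol N\rangle^2=2q\|\boldsymbol H\|_F^2,\qquad\mathbb E\langle\boldsymbol K,\boldsymbol N\rangle^2\lesssim\Gamma n.$$

For the last bound, notice that $\langle\boldsymbol K,\boldsymbol N\rangle=2\langle\boldsymbol X,\boldsymbol N\boldsymbol E\rangle$. The entries of $\boldsymbol N\boldsymbol E$ are uncorrelated with equal variances, by invariance under signed permutations of rows and columns.

We also have $\mathcal R(\mathcal Y)=\sigma^2+O_P(\Gamma/n+n^{-1/2})$. Therefore $S=O_P(n)$ when $\Theta=0$, and in general

$$S\ge\tfrac12\|\boldsymbol H\|_F^2-O_P(n+d\Gamma+\Gamma^2/q).\tag{8}$$

Suppose that $\Gamma\ge C_1(nk^{-2\alpha}+\sqrt{kn})$ for some $k\le d/(4r+4)$ and a large $C_1$. By (1), a projection $P$ of rank at most $(r+1)k\le d/4$ satisfies $\|P\boldsymbol X\|_F^2\ge\Gamma/2$. Then $\langle\boldsymbol H,P\rangle\ge\Gamma/4$, so $\|\boldsymbol H\|_F^2\gtrsim\Gamma^2/k$. Since $m\ge3$,

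$$\Gamma^2/k\ge\max\{C_1^2n,\ C_1d\Gamma,\ d\Gamma^2/q\}.$$

By (8), rejecting when $S>C_0n$ works for suitable constants $C_0$ and $C_1$. Taking $k\asymp\min\{d,d^{m/(4\alpha+1)}\}$ yields $\omega_d$.

**Part (b).** Write $\delta^2=\epsilon\omega_d$. We use (4) with an even integer $k\asymp d^{m/(4\alpha+1)}$ and two changes. First, $e_1,\dots,e_{k/2}$ are orthonormal and $e_{a+k/2}=-e_a$. Second, the entries of $g$ have law $\nu_{D+2}$.

Now $\|w(x)\|=1$ and $w(x+\frac12)=-w(x)$. The matrix $\boldsymbol B$ has zero diagonal, entries in $[-1,1]$, and at most $10h$ nonzero entries per row. The Hölder constant is $O(\sqrt{\epsilon D})=o(1)$, and $\mathcal R(\Theta)/\delta^2\to1$ as before.

Expectations of degree-$D$ polynomials do not change if $g$ is made Gaussian. After rescaling, the data then have conditional law $N(0,\boldsymbol I+\boldsymbol A)$, and (6) still holds. Let $\mu_\ell^2$ be the sum of the squared means of the orthonormal Hermite polynomials of degree $\ell$. By Cauchy–Schwarz, it suffices to show that $\sum_{1\le\ell\le D}\mu_\ell^2\to0$.

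The conditional generating function of the Hermite means is $y\mapsto\exp(y^\top\boldsymbol Ay/2)$. Hence $\mu_\ell=0$ for odd $\ell$. The mean Hermite tensor of order $2t$ is a sum of $(2t-1)!!$ index permutations of $\mathbb E\boldsymbol A^{\otimes t}$, so

$$\mu_{2t}^2\le\frac{((2t-1)!!)^2}{(2t)!}\,\|\mathbb E\boldsymbol A^{\otimes t}\|_F^2\le\mathbb E\langle\boldsymbol A,\boldsymbol A'\rangle^t.$$

Expand (6) and apply Lemma 3 with exponent $2mt$. Since $h\le d$, this gives

$$\|\langle\boldsymbol A,\boldsymbol A'\rangle\|_{L^t}\lesssim\delta^4t^{4m}hd^{m-1}\lesssim\epsilon^2t^{4m}.$$

Thus $\mu_{2t}^2\le(C\epsilon^2D^{4m})^t$ for $2t\le D$, and the sum tends to zero. $\square$

**Lemma 3** (Moments of the signed overlap)**.** For the matrix $\boldsymbol B$ in part (b) and even $t$, we have $\|Z\|_{L^t}\le Ct^4h$.

*Proof.* Notice that

$$\mathbb EZ^t=\sum_{i_1\ne i_1',\dots,i_t\ne i_t'}\Big(\mathbb E\prod_{\ell\le t}B_{\pi(i_\ell)\pi(i_\ell')}\Big)^2.$$

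Each term defines a loopless multigraph with $t$ edges. Let it have $v$ vertices, of which $o$ have odd degree. It has at most $v/2$ components, and $v-o\le t$.

Call the positions $y$ and $y+d/2$ mirrors. Exchanging them multiplies the product by $-1$ raised to the total degree of the vertices placed there. Averaging over these exchanges removes every placement, except those in which the odd vertices are paired off as mirrors.

Fix one of the at most $(2t)^t$ pairings and contract its pairs, which leaves $v-o/2$ nodes. For the product to be nonzero, the root of each component has at most $d=kh$ positions. Every other node has at most $10h$ positions, given its parent in a spanning tree. There are at least $(d/e)^v$ placements in total. The expectation is therefore at most

$$(Ct)^tk^{v/2}h^{v-o/2}d^{-v}$$

in absolute value. There are at most $(2t)^{2t}$ equality patterns of the indices, each with at most $d^v$ labelings. Each pattern contributes at most $(Ct)^{2t}h^{v-o}\le(Ct)^{2t}h^t$, which proves the claim. $\square$

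## 3 Theorem 3 and the proof

The same level governs detection with known noise, estimation of the noise level, and error bars. Define

$$\rho_d=\min\{\psi_d,d^{-m/2}\},\qquad\alpha_*=\frac{m^2}{4(m-1)},\qquad\mathcal R_d^*(\beta)=d^{-\frac{2m\beta}{m+2\beta}}+d^{1-m}\log d.$$

The last quantity is the minimax estimation rate at smoothness $\beta$ [9]. A confidence ball is *honest* if its worst-case coverage over $\mathcal P(\alpha)$ is asymptotically at least $0.9$. Its squared radius is measured in $\mathcal R$.

**Theorem 3** (Detection, noise level and confidence balls)**.**

(a) Let $\sigma=1$ be known. Let $\mathrm{Err}(t)$ be the minimax sum of error probabilities for testing $\Theta=0$ against $\{\Theta\in\mathcal P(\alpha):\mathcal R(\Theta)\ge t\rho_d\}$. Then $\limsup_d\mathrm{Err}(t)\to0$ as $t\to\infty$, and $\liminf_d\mathrm{Err}(t)\to1$ as $t\to0$. If $\alpha\le\alpha_*$, then $\mathrm{Err}(t)\to2\Phi(-t/\sqrt8)$, where $\Phi$ is the normal distribution function. The chi-square test attains this limit.

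(b) For $\alpha\ne(m-1)/4$, the minimax rate in probability for estimating $\sigma^2\in[1,4]$ is $d^{-m/2}+\psi_d$. For $\alpha=(m-1)/4$, it lies between $\psi_d$ and $\psi_d\sqrt{\log d}$.

(c) Let $\sigma=1$ be known and $\beta>\alpha$. An honest ball with squared radius $O_P(\mathcal R_d^*(\beta))$ on $\mathcal P(\alpha)\cap\mathcal P(\beta)$ exists if and only if

$$\beta\le\frac m2,\qquad\text{or}\qquad\beta<\frac{m(2m-1)\alpha}{m^2+2\alpha},\qquad\text{or}\qquad\alpha\ge\frac{m(m-1)}2.\tag{9}$$

*Proof.* **Part (a).** The statistic $\|\mathcal Y\|_F^2$ is noncentral chi-square, and is stochastically increasing in $\mathcal R(\Theta)$. At $\mathcal R(\Theta)=tn^{-1/2}$, the variable $(\|\mathcal Y\|_F^2-n)/\sqrt{2n}$ tends to $N(t/\sqrt2,1)$. Thresholding at $t/\sqrt8$ gives the error sum $2\Phi(-t/\sqrt8)$. Together with Theorem 1(b), this proves the upper bounds. Theorem 1(a) with $\delta^2=2t\rho_d$, and (7), give the claim as $t\to0$.

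If $\alpha\le\alpha_*$, then $\psi_d\sqrt n\to\infty$, so Theorem 1(a) applies with $\delta^2=t'n^{-1/2}$ for every $t'>t$. The likelihood ratio test between $\mathbb Q_0$ and $\mathbb Q_\delta$ thresholds $\|\mathcal Y\|_F^2$, and its error sum tends to $2\Phi(-t'/\sqrt8)$. Let $t'\downarrow t$.

**Part (b).** The upper bounds follow from (3) and $\tilde\sigma^2-\sigma^2=O_P(n^{-1/2})$. By Theorem 1(a), the values $\sigma^2=1$ and $\sigma^2=1+c\psi_d$ cannot be distinguished. By (7), the error of order $n^{-1/2}$ is unavoidable even when $\Theta=0$.

**Part (c).** We split the sample and estimate the loss, as in [10]. With an independent copy $\mathcal E'$ of $\mathcal E$, the tensors $\mathcal Y_\pm=\mathcal Y\pm\mathcal E'$ are independent and have noise variance 2. Let $\hat\Theta$ be any estimator computed from $\mathcal Y_+$, and put $\Delta=\Theta-\hat\Theta$. Let $P_\pi'$ project onto $V_\pi+\operatorname{span}(\hat\Theta)$, and set

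$$U=\frac1n\max_\pi\Big\{\|P_\pi'(\mathcal Y_--\hat\Theta)\|_F^2-2\operatorname{rank}P_\pi'\Big\}.$$

The distance from $\Delta$ to $V_\pi+\operatorname{span}(\hat\Theta)$ is at most the distance from $\Theta$ to $V_\pi$. So (1) and (2), applied given $\mathcal Y_+$, yield

$$\tfrac12\mathcal R(\Delta)-C\bar\psi_d\le U\le\tfrac32\mathcal R(\Delta)+C\bar\psi_d$$

with probability tending to one. Using only the identity projection instead gives the same bounds with $C_\gamma n^{-1/2}$ in place of $C\bar\psi_d$, with probability at least $1-\gamma$. Take the version with the smaller remainder. The ball with center $\hat\Theta$ and squared radius $2(U+C\rho_d)_+$ is honest, and its squared radius is $O_P(\mathcal R(\Delta)+\rho_d)$.

Now let $\hat\Theta$ be the least squares fit over $\bigcup_\pi V_\pi$, built with degree $\lceil\beta\rceil-1$ and $k\asymp d^{m/(m+2\beta)}$. Apply (1), and apply (2) to all spaces $V_\pi+V_{\pi'}$ with $x=(2m+1)d\log d$. On $\mathcal P(\beta)$ this gives

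$$\|\Delta\|_F^2=O_P(nk^{-2\beta}+k^m+d\log d).$$

Hence the required ball exists whenever $\rho_d=O(\mathcal R_d^*(\beta))$.

Conversely, take the random tensor of Theorem 1(a) with $\delta^2=c'\rho_d$. By (7), for small $c'$ its data law is eventually within $0.1$ of $\mathbb Q_0$. Under $\Theta=0$, an honest ball therefore contains both $0$ and a point with $\mathcal R\ge\delta^2/2$, with probability at least $0.7-o(1)$. On that event its squared radius is at least $\delta^2/8$. Thus $\rho_d=O(\mathcal R_d^*(\beta))$ is also necessary.

It remains to compare rates. The first and third conditions in (9) are each sufficient. If both fail, then $\mathcal R_d^*(\beta)=o(d^{-m/2})$, so we need $\alpha>\alpha_*$ and

$$\frac{2\alpha(2m-1)}{m+4\alpha}>\frac{2m\beta}{m+2\beta}.$$

The inequality is strict because of the logarithm in $\psi_d$. It rearranges to the second condition in (9), which implies $\alpha>\alpha_*$ when $\beta>m/2$. $\square$

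## 4 Illustrative table of rates vs. $m$

Table 1 lists the exponents in the Lipschitz case. The signal that no method can tell from noise is polynomially smaller than both the square spectral error bound and the least squares error. The efficient test is optimal for $m\ge5$.

| Quantity | $m=3$ | $m=4$ | $m=5$ | $m=6$ |
|---|---|---|---|---|
| Square spectral error bound [1] | 2/3 | 1 | 1 | 6/5 |
| Least squares error [9] | 6/5 | 4/3 | 10/7 | 3/2 |
| Efficient detection, $\sigma$ unknown ($\omega_d$) | 6/5 | 8/5 | 2 | 2 |
| Optimal detection, $\sigma$ unknown ($\psi_d$) | 10/7 | 7/4 | 2 | 2 |
| Optimal detection, $\sigma$ known ($\rho_d$) | 3/2 | 2 | 5/2 | 3 |

Table 1: An entry $\gamma$ denotes the rate $d^{-\gamma}$, up to logarithms, for $\alpha=1$.

The closest work on this model [1, 9] and on analytic latent variable tensors [11] concerns estimation. For $\alpha<m(m-1)/2$, the rate in [9] is the same as if the permutations were known. Our results show that this is no longer true for the three problems of Theorem 3.

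- With known order and known $\sigma$, the classical detection rate for $\alpha>m/4$ is $d^{-4m\alpha/(m+4\alpha)}$ [5]. The rate $\rho_d$ is polynomially larger for all such $\alpha$. Since $\alpha_*>1$, Lipschitz smoothness does not even improve the asymptotic error of the chi-square test.
- With known order, $\sigma^2$ is estimable at the parametric rate once $\alpha\ge m/4$ [4, 12]. With unknown order, this holds exactly when $\alpha>\alpha_*$.
- The classical adaptation window $\beta\le2\alpha$ [10] is replaced by (9). It closes as $\alpha\uparrow m(m-1)/2$ and is unbounded from that point on.

Second moment bounds over hidden structure were used for block matrices in [13] and for rank-one tensors in [14]. We know of no earlier sharp detection, variance or confidence rates for permuted smooth tensors. We have not treated $m=2$ or non-Gaussian noise, and the logarithmic gap in Theorem 3(b) at $\alpha=(m-1)/4$ remains open.
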